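# Sharp Bounds on General Probabilities of Causation with Covariates and Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivalued probability of causation (PoC) concerns several potential outcomes of one individual, so data usually confine it only to an interval. Shu, Lei, and Li narrowed this interval using covariates and mediators. Their mediator theorems leave the lower bound unchanged, and their upper bounds need not be attained. For their partial-mediator graph, with covariates and unobserved treatment–mediator confounding, we determine the sharp upper bound on all four representative PoCs. For any number of treatment levels it is the value of a linear program of polynomial size, and it often has a closed form. We also give tighter lower bounds and tighter pure-mediator bounds, and show that they become sharp as the largest mediator probability tends to zero. The endpoints that we do not compute exactly are NP-hard to compute, but admit a polynomial-time approximation scheme when the number of treatment levels is fixed.

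## Introduction

Pearl (1999) defined the binary probabilities of causation, and Tian and Pearl (2000) bounded them sharply from experimental and observational data. Mueller, Li, and Pearl (2022) narrowed these bounds with a causal graph. For multivalued variables, Li and Pearl (2024) gave recursive bounds and Shu, Wang, and Li (2026) gave closed forms, which Shu and Li (2026) proved sharp when no graph is assumed. Shu, Lei, and Li (2026), abbreviated SLL below, added covariates (their Theorems 2–5), partial mediators (Theorems 6–9), and pure mediators (Theorems 10–13).

Explicit sharp results with a mediator have mainly concerned two potential outcomes. Dawid, Humphreys, and Musio (2024) and Demuru, Musio, and Dawid (2026) treat an unconfounded binary treatment with binary mediators. Qi and Xiong (2026) solve a two-treatment subclass with a multivalued mediator. For a different two-outcome estimand, Tofighi (2026) obtains transport bounds and separates coordinatewise independence from independence of whole mechanisms, a distinction we also need. General methods use polynomial programs (Zhang, Tian, and Bareinboim 2022) or vertices of response polytopes (Zhou and Sun 2026), and counterfactual bounding is NP-hard on polytrees (Zaffalon, Antonucci, and Cabañas 2020). Xie and Li (2026) combine covariates and a mediator in a nonconvex program of exponential size and ask for a tractable formulation.

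It has therefore been unclear how much a mediator reveals about three or more potential outcomes. In the simulations of SLL with four treatment levels, their partial-mediator bound gave no improvement in twenty million draws.

Suppose, for instance, that a clinic offers three doses of a drug, records a biomarker, and asks what share of patients would follow a given dose–response pattern. In an example below, the SLL interval is $[0.1,0.5]$ with or without the biomarker. The same data and graph imply the sharp interval $[0.3,0.4]$.

The loss arises because SLL bound the probability of each joint mediator response separately, although these probabilities must form one distribution. We optimize over that distribution and then determine when an outcome mechanism can attain the result.

### Key Contributions

- With covariates and a partial mediator, we obtain the sharp upper bound on PNS, PSub, PRep, and PN in polynomial time. If only the cross-world conditional independence is assumed, our lower bound is sharp as well (Theorems 1 and 2).
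- With a pure mediator, we tighten both SLL bounds and replace one case of their Theorem 13 that is invalid (Theorem 3).
- We bound the remaining slack explicitly, give an approximation scheme for the sharp interval, and prove complementary hardness results (Theorems 4–6).

## Preliminaries

The treatment $X$ takes values $x_1,\dots,x_n$ with positive probabilities, where $n\ge2$. We identify $x_j$ with $j$ and write $[k]=\{1,\dots,k\}$. The mediator $Z$ takes $N$ values, and $Y$ takes finitely many distinct values $y_1,y_2,\dots$. Put $Z_j=Z_{x_j}$ and $Y_j=Y_{x_j}$, so that $Z=Z_X$ and $Y=Y_X$.

Let $A$ be the event $\{Y_1=y_1,\dots,Y_k=y_k\}$, and let $p>k$ wherever $p$ appears. Each of the four PoCs has the form
$$Q=P(X\in I,\ Y_j\in T_j\text{ for all }j\in J_X),\qquad J_i=[k]\cup\{i\}.$$
Here $T_j=\{y_j\}$ for $j\le k$, and the other sets are as follows.

| $Q$ | Definition | $I$ | $T_j$ for $j>k$ |
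|---|---|---|---|
| $\mathrm{PNS}(k)$ | $P(A)$ | $[n]$ | all values |
| $\mathrm{PSub}(k,p)$ | $P(A,x_p)$ | $\{p\}$ | all values |
| $\mathrm{PRep}(k,q)$ | $P(A,y_q)$ | $\{i:i>k\text{ or }i=q\}$ | $\{y_q\}$ |
| $\mathrm{PN}(k,p,q)$ | $P(A,x_p,y_q)$ | $\{p\}$ | $\{y_q\}$ |

We use the structural models of the two SLL mediator graphs.

- **Partial mediator** ($X\to Z\to Y$, $X\to Y$, $X\leftrightarrow Z$). The law of $(X,Z_1,\dots,Z_n)$ is arbitrary, and $Y_j=f(j,Z_j,V)$ with $V$ independent of this vector.
- **Pure mediator** ($X\to Z\to Y$). In addition, $f$ does not depend on $j$, and $X$ is independent of $(Z_1,\dots,Z_n)$.

Both models imply the joint form of the independence assumed by SLL:
$$Y_j\perp\!\!\!\perp (X,Z_1,\dots,Z_n)\mid Z_j\quad\text{for every }j.\tag{CI}$$

The data are the observational law of $(X,Z,Y)$ and the experimental laws of $(Z_j,Y_j)$, assumed compatible with the model. They are equivalent to $P(x)$, the conditional laws of $Z_j$ given $X=j$ and given $X\ne j$,
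$$\mu_j^{=}(z)=P(z\mid x_j),\qquad \mu_j^{\ne}(z)=\frac{P(z_{x_j})-P(x_j,z)}{1-P(x_j)},$$
and the laws $K_{j,z}$ of $Y_j$ given $Z_j=z$. The law $K_{j,z}$ equals $P(\cdot\mid x_j,z)$ whenever the latter is defined. In the pure model we take $K_{j,z}=P(\cdot\mid z)$. Laws conditional on null events are fixed arbitrarily.

Let $\Pi$ be the set of laws of $(X,Z_1,\dots,Z_n)$ with the given $P(x)$, $\mu_j^=$, and $\mu_j^{\ne}$. In the pure model, members of $\Pi$ must also make $X$ independent of $(Z_1,\dots,Z_n)$. A compatible model is a choice of $\pi\in\Pi$ and of a mechanism with $f(j,z,V)\sim K_{j,z}$.

The value $Q$ is bilinear in $\pi$ and the law of $f(\cdot,\cdot,V)$, and both range over polytopes. Its possible values thus form a closed interval $[Q_{\min},Q_{\max}]$, whose endpoints are the *sharp* bounds.

Set $r_j(z)=K_{j,z}(T_j)$ and $R_j=r_j(Z_j)$. Define
$$\mathrm{LB}=\min_{\pi\in\Pi}E_\pi\Big[\mathbf 1\{X\in I\}\Big(1-\sum_{j\in J_X}(1-R_j)\Big)_+\Big],$$
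$$\mathrm{UB}=\max_{\pi\in\Pi}E_\pi\Big[\mathbf 1\{X\in I\}\min_{j\in J_X}R_j\Big].$$
As written, these programs have $nN^n$ variables. We will reduce them using the following quantities, all determined by the data:
$$o_j(t)=P(X=j,R_j\ge t),\quad d_j(t)=P(X\ne j,R_j\ge t),\quad G_j(t)=o_j(t)+d_j(t).$$
Let $t_1<\dots<t_h$ be the distinct positive values among the $r_j(z)$, and let $t_0=0$. Then $h\le nN$.

## Bounds with Causal Diagram

Unless stated otherwise, $Q$ is any of the four PoCs and $n,k,N$ are arbitrary. All proofs are in the appendix.

### Non-descendant Covariates

Let $W$ be a finite-valued set of covariates containing no descendant of $X$. Suppose that the setting above holds given each $W=w$. A subscript $w$ means that a quantity is computed in that stratum.

**Theorem 1.** *With a partial mediator,*
$$\sum_w P(w)\,\mathrm{LB}_w\ \le\ Q\ \le\ \sum_wP(w)\,\mathrm{UB}_w .$$
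*The upper bound is sharp and computable in polynomial time. If only (CI) is assumed in each stratum, both bounds are sharp. The interval is contained in the corresponding interval of SLL Theorems 2–5. In either mediator model, the sharp endpoints are the $P(w)$-weighted sums of the sharp stratum endpoints.*

The covariate-only problem is the special case $Z=Y$, $f(j,z,v)=z$. There the result of Shu and Li (2026), applied in each stratum, shows that the SLL interval is already sharp. With a proper mediator the containment can be strict at both ends. By the last sentence of Theorem 1, we may suppress $W$ from now on.

### Mediation

#### Partial Mediator

**Theorem 2.** *In the partial-mediator model, $\mathrm{LB}\le Q\le\mathrm{UB}$, and this interval is contained in the corresponding interval of SLL Theorems 6–9. Moreover:*

*(a) $Q_{\max}=\mathrm{UB}$, and this number is the value of the linear program*
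$$\begin{aligned}
\max\ &\sum_{\ell=1}^h(t_\ell-t_{\ell-1})\sum_{i\in I}a_{i\ell}\\
\text{s.t. }\ &a_{i1}\ge\dots\ge a_{ih}\ge0 &&(i\in I),\\
&a_{i\ell}\le o_i(t_\ell)&&(i\in I,\ \ell\le h),\\
&\textstyle\sum_{i\in I\setminus\{j\}}a_{i\ell}\le d_j(t_\ell)&&(j\le k,\ \ell\le h).
\end{aligned}\tag{1}$$

*(b) If only (CI) is assumed, the possible values of $Q$ are exactly $[\mathrm{LB},\mathrm{UB}]$.*

*(c) $Q_{\min}=\mathrm{LB}$ for $\mathrm{PNS}(2)$, for $\mathrm{PSub}(2,p)$, and for all four PoCs when $k=1$.*

*(d) A number in $[\mathrm{LB}-\varepsilon,\mathrm{LB}]$ can be computed in time polynomial in the input size and $1/\varepsilon$. For fixed $k$, $\mathrm{LB}$ can be computed exactly in polynomial time.*

Program (1) has at most $n^2N$ variables. If $I=\{i\}$, as for PSub and PN, each variable can be set to its smallest cap, because the caps are nonincreasing in $\ell$. Hence
$$Q_{\max}=\int_0^1\min\Big\{o_i(t),\ \min_{j\le k,\,j\ne i}d_j(t)\Big\}\,dt .$$
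If $P(z\mid x)=P(z_x)$, the sharp upper bound on $\mathrm{PNS}(k)$ is
$$Q_{\max}=\int_0^1\min_{j\le k}G_j(t)\,dt.\tag{2}$$
Indeed, the constraints give $\sum_i a_{i\ell}\le G_j(t_\ell)$ for $j\le k$, and the choice $a_{i\ell}=P(x_i)\min_{j\le k}G_j(t_\ell)$ is feasible.

#### Pure Mediator

Without a direct effect, equal mediator values force equal outcomes. Let $C_i$ be the event that $Z_j\ne Z_l$ for all $j,l\in J_i$ with $T_j\cap T_l=\emptyset$. Define
$$\mathrm{UB}^*=\sum_{i\in I}P(x_i)\max_{\pi\in\Pi}E_\pi\Big[\mathbf 1_{C_i}\min_{j\in J_i}R_j\Big].$$

**Theorem 3.** *In the pure-mediator model,*
$$\mathrm{LB}\le Q\le \mathrm{UB}^*\le \mathrm{UB}=\sum_{i\in I}P(x_i)\int_0^1\min_{j\in J_i}G_j(t)\,dt .$$
*The bound $\mathrm{UB}^*$ is computable in polynomial time. The bound $\mathrm{LB}$ is computable as in Theorem 2(d), and is sharp for $\mathrm{PNS}(2)$ and $\mathrm{PSub}(2,p)$. The interval $[\mathrm{LB},\mathrm{UB}^*]$ is contained in the corresponding interval of SLL Theorems 10–12, and in that of their Theorem 13 when $q>k$.*

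For $q\le k$, SLL Theorem 13 can fail, as an example below shows. Theorem 3 remains valid in that case.

#### Distance to the Sharp Bounds

A structural model must use one outcome mechanism for all joint mediator responses, so $\mathrm{LB}$ and $\mathrm{UB}^*$ need not be attained. This restriction matters little when no mediator value has large probability.

**Theorem 4.** *Suppose that $\mu_j^=(z),\mu_j^{\ne}(z)\le\delta$ for all $j,z$, where $\delta\le1$. Put*
$$\gamma=3\delta\ln(2n/\delta),\qquad \eta=2\sqrt\gamma\,\log_2(1/\gamma),$$
*and assume $\gamma\le1/4$. In both models,*
$$\mathrm{LB}\le Q_{\min}\le\mathrm{LB}+2(k+1)\eta .$$
*In the pure-mediator model,*
$$\mathrm{UB}-3\eta\le Q_{\max}\le\mathrm{UB}^*\le\mathrm{UB}.$$

No condition is imposed on the outcome laws. The next theorem also removes the condition on the mediator.

**Theorem 5.** *Fix $n$ and $\varepsilon>0$. In either model, a deterministic polynomial-time algorithm returns an interval that contains $[Q_{\min},Q_{\max}]$ and is contained in $[Q_{\min}-\varepsilon,Q_{\max}+\varepsilon]$.*

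Unless $\mathrm P=\mathrm{NP}$, Theorem 5 cannot be extended to $\varepsilon=0$, or to unbounded $n$ in the pure model.

**Theorem 6.** *The following problems are NP-hard.*

*(a) In either model, deciding whether $Q_{\min}=0$ for $\mathrm{PNS}(3)$ with $n=3$, even when $\mathrm{LB}=0$.*

*(b) In the pure model, deciding whether $Q_{\max}=1/2$ for $\mathrm{PNS}(2)$ with $n=2$.*

*(c) In the pure model, distinguishing $Q_{\max}=1/2$ from $Q_{\max}\le1/4$ for $\mathrm{PNS}(k)$, with $n=k$ part of the input.*

## Examples

### A Biomarker as a Partial Mediator

Let $n=k=3$, let $X$ be uniform, and let $P(z\mid x)=P(z_x)$. The three entries in each cell refer to the three biomarker levels.

| Dose | $P(z\mid x_j)$ | $P(y_j\mid x_j,z)$ |
|---|---|---|
| $x_1$ | 0.6, 0.2, 0.2 | 1, 1, 0 |
| $x_2$ | 0.2, 0.6, 0.2 | 0.5, 0.5, 0.5 |
| $x_3$ | 0.2, 0.2, 0.6 | 0, 1, 1 |

The probabilities $P(Y_j=y_j)$ are $0.8$, $0.5$, and $0.8$, and the graph-free interval is $[0.1,0.5]$. The extra term in SLL Theorem 6 equals $0.5(0.6+11\cdot0.2)=1.4$, so it changes nothing.

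In every compatible model, $Q=0.5\,P(R_1=R_3=1)$, and the last probability ranges over $[0.6,0.8]$. Theorem 2 thus gives the sharp interval
$$0.3\le\mathrm{PNS}(3)\le0.4 .$$

The gain can grow with the dimension. Take $n=k=N$, with $X$ uniform and all mediator laws uniform. Let $r_1=(1,0,\dots,0)$ and $r_j\equiv1/n$ for $j\ge2$. The SLL upper bound is $1/n$, while (2) equals $1/n^2$.

### A Confounded Partial Mediator

Program (1) cannot be solved one threshold at a time. Take $\mathrm{PNS}(2)$ with $n=3$ and $X$ uniform. For $j=1,2$, let $R_j=1/2$ on $X=j$, and let $R_j$ be $0$ or $1$ with equal probability on $X\ne j$.

Optimizing the thresholds $1/2$ and $1$ separately gives $\frac12(\frac23+\frac13)=\frac12$. In (1), however, $a_{11},a_{21}\le\frac13-a_{31}$, while $a_{12}=a_{22}=0$ and $a_{32}\le a_{31}$. The sharp upper bound is $1/3$.

### Pure Mediators

Let $X$ be a fair coin and $Y$ binary. Let $Z$ be uniform on $\{1,2\}$ under $x_1$ and on $\{3,4\}$ under $x_2$, with $P(y_1\mid z)=(1,0,\frac12,\frac12)$. SLL Theorem 10 gives $[0,1/2]$, whereas Theorem 3 identifies $\mathrm{PNS}(2)=1/4$.

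Next let $X,Z,Y$ be binary, with mechanisms that ignore their parents. Take $P(x_2)=0.5$ and $P(z_1)=P(y_1)=0.9$. Then $\mathrm{PN}(1,2,1)=0.45$, but SLL Theorem 13 bounds it by $2\cdot0.9\cdot0.1\cdot0.5=0.09$. Their sum omits equal mediator values, which are possible when two target outcomes coincide.

## Conclusion

We determined the sharp upper bound on multivalued PoCs with covariates and a confounded partial mediator, and the whole identified interval under (CI). For the other structural endpoints we gave tighter computable bounds, error guarantees, and hardness results.

Theorem 4 is informative only for very small $\delta$, and the algorithm of Theorem 5 has a large exponent. For practical use we recommend the programs of Theorems 2 and 3. We leave open whether $Q_{\min}$ has an approximation scheme when $n$ is unbounded.

## Appendix: Theorem Proofs

We call $\{v:f(j,z,v)\in T_j\}$ a *success set*. For uniform $V$, any set of measure $r_j(z)$ can serve as the success set of $(j,z)$ in the partial model. One subdivides the set and its complement to obtain the law $K_{j,z}$.

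### Proof of Theorem 1

We use Theorem 2, which is proved next. We have $Q=\sum_wP(w)Q_w$.

Conversely, choose any compatible model $(\pi_w,f_w,V_w)$ in each stratum. Draw $W$, and then draw $(X,Z_1,\dots,Z_n)$ from $\pi_W$. Independently draw $V=(V_w)_w$, and put $Y_j=f_W(j,Z_j,V_W)$. This model reproduces the data and realizes all the chosen stratum values. Laws satisfying only (CI) can likewise be chosen separately in each stratum. So sharp endpoints are weighted sums of stratum endpoints, and Theorem 2 gives the claims about validity, sharpness, and computation.

By Theorem 2(b), each end of our interval is attained by a joint law of $(W,X,Y_1,\dots,Y_n)$ that reproduces the data. SLL Theorems 2–5 hold for every such law, which proves the containment. ∎

### Proof of Theorem 2

Under (CI), the event $Y_j\in T_j$ has probability $R_j$ given $(X,Z_1,\dots,Z_n)$. The Fréchet inequalities, applied conditionally, give $\mathrm{LB}\le Q\le\mathrm{UB}$.

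**(a)** Let $V$ be uniform on $[0,1)$ and use the success sets $[0,r_j(z))$. For every mediator response, their intersection over $J_X$ has length $\min_{j\in J_X}R_j$. Combining this mechanism with a maximizing $\pi$ gives $Q_{\max}=\mathrm{UB}$.

For $\pi\in\Pi$, the numbers
$$a_{i\ell}=P\Big(X=i,\ \min_{j\in J_i}R_j\ge t_\ell\Big)$$
satisfy the constraints of (1), because $J_i$ contains $i$ and $[k]$. Their objective value is the expectation defining $\mathrm{UB}$. So the value of (1) is at least $\mathrm{UB}$.

Conversely, let $a$ be feasible. The sequence $a_{i\ell}$ is nonincreasing in $\ell$, and $a_{i1}\le P(x_i)$. There is therefore a variable $M\in\{t_0,\dots,t_h\}$ with $P(X=i,M\ge t_\ell)=a_{i\ell}$ for $i\in I$ and $\ell\ge1$, and with $M=0$ on $X\notin I$. The objective equals $E[M]$.

The second constraint says that, given $X=j$, the variable $M$ is stochastically dominated by the law of $r_j$ under $\mu_j^=$. This is trivial for $j\notin I$. For $j\le k$, the third constraint says the same given $X\ne j$, with $\mu_j^{\ne}$ in place of $\mu_j^=$.

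On each of these events, the quantile coupling gives a rule for drawing $Z_j$ from $M$ so that $Z_j$ has the required law and $r_j(Z_j)\ge M$. Apply these rules independently over $j$ given $(X,M)$. For $j>k$ and $X\ne j$, draw $Z_j$ from $\mu_j^{\ne}$. The resulting law lies in $\Pi$ and satisfies $\min_{j\in J_X}R_j\ge M$. Hence $\mathrm{UB}\ge E[M]$.

**(b)** Take $\pi$ attaining $\mathrm{LB}$, and put
$$g_j=\sum_{l\le\min(j-1,k)}(1-R_l).\tag{3}$$
Let $V$ be independent and uniform on the circle $\mathbb R/\mathbb Z$. Let $Y_j\notin T_j$ exactly when $V$ lies in the arc $[g_j,g_j+1-R_j)$, and subdivide so that $Y_j$ has conditional law $K_{j,Z_j}$. Then (CI) holds and the data are reproduced.

The arcs with $j\in J_X$ are consecutive. They leave uncovered a length $(1-\sum_{j\in J_X}(1-R_j))_+$, so $Q=\mathrm{LB}$. Mixing this law with the one from (a) preserves the conditional laws $K_{j,Z_j}$ and gives every value up to $\mathrm{UB}$.

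**(c)** In these cases $J_X$ contains, besides the index $1$, at most one index with a nontrivial target. Use the success sets $[0,r_1(z))$ for $j=1$ and $[1-r_j(z),1)$ for $j\ne1$. The Fréchet lower bound is then attained for every mediator response.

**(d)** We use a partial-sum formulation, a device familiar from structured multimarginal transport (Altschuler and Boix-Adserà 2023). Round each $1-r_j(z)$ up to a multiple of $1/D$, where $D=\lceil(k+1)/\varepsilon\rceil$. This lowers the integrand of $\mathrm{LB}$ by at most $\varepsilon$.

For each $i\in[n]$, build a layered network with one layer of arcs for each $j\in J_i$, in increasing order. A node records the partial sum of rounded values, capped at $1$. An arc labelled $(j,z)$ adds the rounded value of $1-r_j(z)$. Send flow $P(x_i)$ through network $i$, subject to two conditions:

- The arcs labelled $(j,z)$ in network $j$ carry total flow $P(x_j,z)$.
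- For $j\le k$, those in the other networks carry total flow $P(z_{x_j})-P(x_j,z)$.

In networks $i\in I$, charge $1-s$ per unit of flow ending at partial sum $s$.

Every $\pi\in\Pi$ induces a feasible flow whose cost is the rounded objective. Conversely, given $X=i$, follow a random path in network $i$ with transition probabilities proportional to the flow. Read the $Z_j$ from its labels, and draw the unused $Z_j$ from $\mu_j^{\ne}$. This gives a member of $\Pi$ with the same cost. Minimizing the cost is a linear program of polynomial size. Without rounding, each layer has at most $N^{k+1}$ nodes, which gives the claim for fixed $k$.

**Containment.** By (b), our interval lies inside the graph-free interval. For the extra SLL terms, write the expectation defining $\mathrm{UB}$ as a sum over mediator responses, and bound each joint probability by the least of its marginals. For PRep, first discard the factual condition. The resulting expressions are the terms in SLL Theorems 6–9. ∎

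### Proof of Theorem 3

Given $X=i$, the target event is impossible outside $C_i$. The conditional Fréchet inequalities and the independence of $X$ therefore give $\mathrm{LB}\le Q\le\mathrm{UB}^*$.

For every coupling, $P(\min_{j\in J_i}R_j\ge t)\le\min_{j\in J_i}G_j(t)$. Equality holds for all $i$ and $t$ if every $Z_j$ is generated from one common uniform variable, in increasing order of $r_j$. This proves the formula for $\mathrm{UB}$ and the inequality $\mathrm{UB}^*\le\mathrm{UB}$.

**Computing $\mathrm{UB}^*$.** Fix $i$, and delete it from $J_i$ if $T_i$ consists of all values. Suppose first that the remaining targets are distinct. Then $C_i$ says that $j\mapsto Z_j$ is injective. Use nonnegative variables $\lambda_\ell$ and $b_\ell(j,z)$, with $b_\ell(j,z)=0$ unless $r_j(z)\ge t_\ell$. Maximize $\sum_\ell t_\ell\lambda_\ell$ subject to
$$\sum_zb_\ell(j,z)=\lambda_\ell,\qquad\sum_jb_\ell(j,z)\le\lambda_\ell,\qquad\sum_\ell b_\ell(j,z)\le P(z\mid x_j).$$

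A coupling gives a feasible point of the same value. Take $\lambda_\ell=P(C_i,\min_jR_j=t_\ell)$, and let $b_\ell(j,z)$ be the probability of that event together with $Z_j=z$.

Conversely, the bipartite matching polytope has integral vertices. So for $\lambda_\ell>0$, the array $b_\ell/\lambda_\ell$ is a mixture of injective tuples with $\min_jr_j(z_j)\ge t_\ell$. Give this mixture weight $\lambda_\ell$. The unused marginal masses have the same total for every $j$ and can be coupled arbitrarily. The resulting coupling has value at least $\sum_\ell t_\ell\lambda_\ell$.

The only possible repeated target is $T_i=T_q$ with $q\le k<i$. In that case, add a second family of variables for tuples with $Z_i=Z_q$. In this family $i$ and $q$ form one node of the matching, and its weights count against both marginal constraints. The same argument applies.

**The lower bound.** In the program of Theorem 2(d), also require that the flow on the first $k$ layers of network $i$, divided by $P(x_i)$, does not depend on $i$. Generate $Z_1,\dots,Z_k$ from this common flow. Then generate each $Z_j$ with $j>k$ from the last layer of network $j$, and draw $X$ independently. This gives the computational claim.

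For $\mathrm{PNS}(2)$ and $\mathrm{PSub}(2,p)$, we have $r_1(z)+r_2(z)\le1$. The success sets for $y_1$ and $y_2$ in Theorem 2(c) are thus disjoint at each $z$, and they define a mechanism that does not depend on $j$.

**Containment.** The pure model has a smaller set $\Pi$ than the partial model, so our interval lies inside the graph-free one. The extra SLL terms result from bounding each joint mediator probability in $\mathrm{UB}^*$ by the least of its marginals. For PRep, first replace $J_i$ by $[k]$ and use $\sum_{i\in I}P(x_i)\le1$. For PN with $q>k$, the event $C_p$ requires all $k+1$ mediator values to differ, so every contributing tuple occurs in their sum. ∎

### Proof of Theorem 4

We construct one outcome mechanism whose success sets are arcs with well-spread starting points. The mediator coupling can then place these arcs almost wherever we wish.

For $\mu\in\{\mu_j^=,\mu_j^{\ne}\}$, partition $[0,1)$ into intervals $E_z$ of length $\mu(z)$, in increasing order of $r_j(z)$. Put $\varphi(\rho)=r_j(z)$ on $E_z$. Extend $\varphi$ by $0$ to the left and by $1$ to the right, so that it is nondecreasing.

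**Lemma 7.** *Under the assumptions of Theorem 4, there is a compatible mechanism, with $V$ uniform on $\mathbb R/\mathbb Z$, whose success sets are arcs $A_j(z)=[s_j(z),s_j(z)+r_j(z))$ with the following property. For each $j$ and each $\mu\in\{\mu_j^=,\mu_j^{\ne}\}$, a randomized rule turns a uniform point $(\rho,\sigma)\in[0,1)^2$ into a variable $Z'\sim\mu$ such that, almost surely,*
$$\operatorname{dist}(s_j(Z'),\sigma)\le\eta,\qquad\varphi(\rho-\eta)\le r_j(Z')\le\varphi(\rho+\eta).$$

*Proof.* We use the bisection method of Ajtai, Komlós, and Tusnády (1984); see also García Trillos and Slepčev (2015).

For each $(j,z)$, lay out the outcome values on the circle in a fixed order, as arcs with lengths given by $K_{j,z}$. Rotate the layout by $\theta(z)$, where the $\theta(z)$ are independent and uniform. In the pure model this mechanism does not depend on $j$. For fixed $j$, the starting points $s_j(z)$ are independent and uniform.

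Fix $(j,\mu)$. Draw $z\sim\mu$ and then $\rho'$ uniformly from $E_z$. Given the rotations, let $\nu$ be the law of $(\rho',s_j(z))$. For a box $B=B_1\times B_2$,
$$\nu(B)=\sum_z|E_z\cap B_1|\,\mathbf 1\{s_j(z)\in B_2\}.$$
As a function of the rotations, this is a sum of independent terms in $[0,\delta]$ with total mean $|B|$. The Chernoff bound gives
$$P\big(|\nu(B)-|B||>\tau|B|\big)\le2e^{-\tau^2|B|/(3\delta)}\qquad(0<\tau\le1).$$

Bisect the unit square repeatedly, alternating the two coordinates. A box at level $l$ has area $2^{-l}$ and sides at most $\sqrt{2|B|}$. Let $H$ be the largest integer with $2^{-H}\ge4\gamma$. There are fewer than $1/(2\gamma)$ boxes at levels $0,\dots,H$.

With $\tau=\sqrt{\gamma/|B|}$, each failure probability is at most $\delta/n$. Summed over these boxes and the $2n$ pairs $(j,\mu)$, it is less than $\delta/\gamma<1$. We can therefore fix rotations for which
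$$|\nu(B)-|B||\le\sqrt{\gamma|B|}\tag{4}$$
holds in all these cases. In particular, $\nu(B)\ge|B|/2$.

Let $\nu_l$ spread the mass $\nu(B)$ uniformly over each level-$l$ box, so that $\nu_0$ is uniform. If a box $B$ at level $l<H$ has halves $B',B''$, then (4) gives
$$\Big|\frac{\nu(B')}{\nu(B)}-\frac12\Big|=\frac{|\nu(B')-\nu(B'')|}{2\nu(B)}\le\sqrt{\frac{2\gamma}{|B|}}.$$
Along the bisected coordinate, map the initial fraction $\nu(B')/\nu(B)$ of $B$ linearly onto $B'$, and map the rest linearly onto $B''$. These maps carry $\nu_l$ to $\nu_{l+1}$. They move each point by at most $\sqrt{2\gamma/|B|}\cdot\sqrt{2|B|}=2\sqrt\gamma$.

Finally, pass from $\nu_H$ to $\nu$ by resampling within each level-$H$ box. Since $2^{-H}<8\gamma$, each coordinate moves by at most $4\sqrt\gamma$. The total displacement in each coordinate is at most $(2H+4)\sqrt\gamma\le\eta$.

If $(\rho',\sigma')$ is the final point, let $Z'$ be the value with $\rho'\in E_{Z'}$. Then $Z'\sim\mu$, $s_j(Z')=\sigma'$, and $r_j(Z')=\varphi(\rho')$. ∎

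Fix this mechanism. In the pure model $\mu_j^==\mu_j^{\ne}$, and we use the same intervals and the same rule for both.

**Upper endpoint in the pure model.** Draw one uniform point $(\rho,\sigma)$ independently of $X$, and apply the rule for each $j$ to obtain $Z_j'$. This defines a member of $\Pi$. Write $\varphi_j$ for the function belonging to $j$, and put $\psi_i=\min_{j\in J_i}\varphi_j$.

For $j\in J_i$, every arc $A_j(Z_j')$ contains the arc that starts at $\sigma+\eta$ and has length $(\psi_i(\rho-\eta)-2\eta)_+$. The expected length of their intersection is therefore at least
$$\int_0^1\psi_i(\rho)\,d\rho-3\eta=\int_0^1\min_{j\in J_i}G_j(t)\,dt-3\eta .$$
Summing over $i\in I$ with weights $P(x_i)$ gives $Q\ge\mathrm{UB}-3\eta$.

**Lower endpoint.** Draw $(X,Z_1,\dots,Z_n)$ from a law attaining $\mathrm{LB}$. For index $j$, use the intervals, function $\varphi$, and rule of $\mu_j^=$ on $X=j$, and those of $\mu_j^{\ne}$ otherwise. Draw $\rho_j$ uniformly from $E_{Z_j}$. With $g_j$ as in (3) and an independent uniform $\Theta$, put
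$$\sigma_j=\Theta+g_j+1-R_j\pmod 1 .$$
The arcs $\tilde A_j=[\sigma_j,\sigma_j+R_j)$ are the success sets from Theorem 2(b), all rotated by $\Theta$. Hence
$$E\Big[\mathbf 1\{X\in I\}\,\Big|\bigcap_{j\in J_X}\tilde A_j\Big|\Big]=\mathrm{LB}.$$

Given either $X=j$ or $X\ne j$, the point $(\rho_j,\sigma_j)$ is uniform. Apply the corresponding rule, with fresh randomness, to obtain $Z_j'$. The law of $(X,Z_1',\dots,Z_n')$ lies in $\Pi$. In the pure model the construction does not use $X$, so independence is preserved.

By Lemma 7,
$$|A_j(Z_j')\setminus\tilde A_j|\le\eta+\varphi(\rho_j+\eta)-\varphi(\rho_j).$$
The right side has conditional mean at most $2\eta$ on each of the two events. Replacing the arcs $\tilde A_j$ by $A_j(Z'_j)$ enlarges their intersection by at most the sum of these differences. The indices $j\le k$ contribute at most $2k\eta$ in expectation. The index $j=X>k$ contributes at most $2\eta$. Thus $Q\le\mathrm{LB}+2(k+1)\eta$ in this model. ∎

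### Proof of Theorem 5

We treat $Q_{\max}$. The same argument applied to the complementary event treats $Q_{\min}$.

Merge the outcome values that do not appear in the query, leaving $m\le n+2$ values. This does not change the sharp bounds, since independent noise can split the merged value again.

Define the *cell* $c(j,z)$ to be $(j,z)$ in the partial model and $z$ in the pure model. A cell $c$ has an outcome law $K_c$ and a weight $\kappa_c=\sum_jP(c(j,Z_j)=c)$. The weights sum to $n$. Choose a constant $D$ with $n\sqrt{m/D}\le\varepsilon$.

An *assignment* $\omega$ gives each cell a word $\omega_c\in[m]^D$. It defines a mechanism that outputs the $V$th letter of $\omega_c$, with $V$ uniform on $[D]$. Let $\Phi(\omega)$ be the maximum over $\Pi$ of the query probability under this mechanism. Put
$$\Delta(\omega)=\sum_c\kappa_c\,\mathrm{TV}(\hat K_c,K_c),$$
where $\hat K_c$ is the empirical law of the letters of $\omega_c$ and TV is total variation distance. We claim that
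$$Q_{\max}-\varepsilon/2\le\max_\omega\{\Phi(\omega)-\Delta(\omega)\}\le Q_{\max}.\tag{5}$$

For the right inequality, use extra outcome noise to change the output of cell $c$ with probability $\mathrm{TV}(\hat K_c,K_c)$, so that its law becomes $K_c$. The new mechanism is compatible with the data. The probability that any $Y_j$ changes is at most $\Delta(\omega)$.

For the left inequality, we sample a small support, as in Lipton, Markakis, and Mehta (2003). Take a model attaining $Q_{\max}$, and form the words from $D$ independent copies of its $V$. Keeping its mediator coupling shows that $E\Phi\ge Q_{\max}$. Also,
$$E\,\mathrm{TV}(\hat K_c,K_c)\le\tfrac12\sum_y\sqrt{K_c(y)/D}\le\tfrac12\sqrt{m/D}.$$
Thus $E\Delta\le\varepsilon/2$, which proves (5).

The *profile* of $\omega$ is the list of the $2n$ laws of the word $\omega_{c(j,Z_j)}$ under $\mu_j^=$ and $\mu_j^{\ne}$. Consider any joint law of $X$ and $n$ words with the given $P(x)$ and this profile, with $X$ independent of the words in the pure model. It lifts to $\Pi$ by drawing each $Z_j$ from the relevant $\mu$, conditioned on its word. So $\Phi$ depends only on the profile and is the value of a linear program of constant size.

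Suppose that corresponding laws in two profiles are within $\varepsilon/(2n)$ in total variation. Resampling each word by a maximal coupling then shows that the two values of $\Phi$ differ by at most $\varepsilon/2$.

Round each $\mu_j^=(z)$ and $\mu_j^{\ne}(z)$ down to a multiple of $u=\varepsilon/(2nN)$. The resulting rounded profile is additive over cells. It takes at most $(1+1/u)^{2nm^D}$ values, a number polynomial in $N$. If two assignments have the same rounded profile, their true laws are within $Nu=\varepsilon/(2n)$.

Since $\Delta$ is also additive, dynamic programming over the cells finds an assignment of least $\Delta$ for each attainable rounded profile. By (5), the largest value $B$ of $\Phi-\Delta$ among these assignments lies in $[Q_{\max}-\varepsilon,Q_{\max}]$. Return $B+\varepsilon$. ∎

### Proof of Theorem 6

In all three constructions, $X$ is uniform and $P(z\mid x)=P(z_x)$. Parts (a) and (b) reduce from the NP-complete Partition problem (Karp 1972). It asks whether positive rationals $\alpha_1,\dots,\alpha_s$ with sum $1$ have a subset with sum $1/2$.

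**(a)** Give the three treatments disjoint mediator supports, as follows. A *failure* under $x_j$ produces some fixed outcome other than $y_j$.

| Treatment | Mediator values | Probabilities | Failure probabilities |
|---|---|---|---|
| $x_1$ | $a,\ a'$ | $1/2,\ 1/2$ | $0,\ 1/2$ |
| $x_2$ | $b,\ b',\ b_l\ (l\le s)$ | $1/4,\ 1/4,\ \alpha_l/2$ | $1,\ 0,\ 1/2$ |
| $x_3$ | $c,\ c'$ | $1/2,\ 1/2$ | $0,\ 1/2$ |

The expected number of failures is $1$. If $Q=0$, there is almost surely at least one failure, and hence exactly one.

Let $F_z$ be the set of values of $V$ that cause failure at $z$. By independence, every mediator triple of positive probability has failure sets that partition the space of $V$, up to null sets. Only the triples
$$(a,b,c),\qquad(a',b',c'),\qquad(a',b_l,c),\qquad(a,b_l,c')$$
can therefore occur.

The second triple does occur, so $F_{a'}$ and $F_{c'}$ are complementary. The third type forces $F_{b_l}=F_{c'}$, and the fourth forces $F_{b_l}=F_{a'}$. Each $b_l$ thus occurs in only one type. If $S$ indexes those of the third type, the marginal of $a'$ gives $\frac12=\frac14+\frac12\sum_{l\in S}\alpha_l$. So $S$ solves Partition.

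Conversely, a solution $S$ defines a coupling on these triples with the required marginals. Take it independent of $X$, let $V$ be a fair coin, and choose the failure sets as above. This gives $Q=0$ in both models.

Splitting each $b_l$ equally between the two types shows that $\mathrm{LB}=0$ for every instance.

**(b)** Let $P(z_l\mid x_1)=P(z_l\mid x_2)=\alpha_l$ and $P(y_1\mid z_l)=P(y_2\mid z_l)=1/2$. Given $V=v$, let $\beta$ be the total weight of the mediator values mapped to $y_1$. The conditional query probability is at most $\min(\beta,1-\beta)$. So $Q\le1/2$, and equality requires a partition.

Given a partition, let $V$ label its two sides $(y_1,y_2)$ or $(y_2,y_1)$ with equal probability. Let an independent fair coin put $Z_1$ on one side and $Z_2$ on the other, drawing within each side in proportion to $\alpha$. Then $Q=1/2$.

**(c)** Consider a loopless multigraph with positive integer edge weights and weighted degree $4$ at every vertex. Call an orientation *balanced* if every vertex receives weight $2$.

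Use the vertices as both treatments and outcomes, and the edges as mediator values. For each edge $e$ at vertex $j$, set
$$P(e\mid x_j)=\mathrm{weight}(e)/4,\qquad P(y_j\mid e)=1/2.$$
Each value of $V$ orients every edge toward the endpoint named by its outcome. The conditional query probability is at most one quarter of the least incoming weight. The average incoming weight is $2$. Therefore $Q\le1/2$ always, and $Q\le1/4$ if there is no balanced orientation.

If $O$ is balanced, so is its reverse. Let $V$ choose between them fairly. Independently, let the mediator mechanism choose between them fairly and draw each $Z_j$ from the edges entering $j$, in proportion to weight. This reproduces the data. The query event occurs when the two choices agree, so $Q=1/2$.

It remains to show that deciding whether a balanced orientation exists is NP-hard. We reduce from the NP-complete problem of two-coloring the elements of a family of triples so that no triple is monochromatic (Lovász 1973). Build the following graph.

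- For an element lying in $d\ge1$ triples, form a cycle $u_1v_1\dots u_dv_d$. The edges $u_lv_l$ have weight $2$, and the other cycle edges have weight $1$.
- For each triple $T$, add vertices $T'$ and $T''$ joined by an edge of weight $1$.
- If $T$ is the $l$th triple containing an element, join that element's $u_l$ to $T'$ and its $v_l$ to $T''$ by edges of weight $1$.

Every weighted degree is $4$. A cycle vertex is balanced exactly when its two light edges both enter or both leave, and its heavy edge does the opposite. Each cycle therefore has exactly two balanced states. In one, all outside edges leave the $u_l$ and enter the $v_l$. The other state is its reverse. Regard the two states as colors.

If $t$ elements of $T$ have the first color, then $T'$ and $T''$ receive weights $t$ and $3-t$ from the cycles. The edge $T'T''$ can balance both vertices exactly when $t\in\{1,2\}$. Hence a balanced orientation exists if and only if the required coloring exists. ∎
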